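# SPARSE RECOVERY VIA BOOTSTRAPPING: HOW SMALL CAN A SAMPLE BE?

Claude

*Autonomous unpublished manuscript*

**Exact thresholds for noiseless Gaussian measurements**

## ABSTRACT

JOBS estimates an $s$-sparse vector in $\mathbb R^n$ by drawing $K$ bootstrap samples of size $L$ from $m$ measurements and coupling $K$ estimates through the $\ell_{1,2}$ norm. Its published guarantees require each sample to be large enough for recovery on its own.

We determine the exact recovery threshold of JOBS for a fixed signal and noiseless Gaussian measurements. We assume $s\to\infty$, $\Lambda=\log(n/s)\to\infty$, $m\asymp s\Lambda$ and $K\Lambda=s^{o(1)}$. For $K\ll\Lambda$, JOBS has the threshold of $\ell_1$ minimization on all the rows drawn. For $K\gg\Lambda$, the threshold is $2s\Lambda/m+s/(L-s)=1$. For $K\asymp\Lambda$, it is an explicit formula in the Poisson distribution, with a phase in which overlap between samples costs nothing.

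We also find the limit of changing the penalty, for $K=e^{o(s)}$. Below $L=0.7716\ldots s$, every convex penalty that is uniquely minimized at zero and invariant under sign changes and row and column permutations fails. Above it, the $\ell_{1,\infty}$ norm succeeds once $K$ and $m/s$ exceed a large multiple of $\log n$.

## 1 INTRODUCTION

For a fixed $s$-sparse signal with $s\ll n$, $\ell_1$ minimization needs about $2s\log(n/s)$ Gaussian measurements (Donoho & Tanner, 2009). Bagging runs $\ell_1$ minimization separately on bootstrap samples and averages the results. JOBS (Liu et al., 2018; Anonymous) solves the same subproblems together, under a penalty that favors a common support.

In the experiments of (Anonymous), JOBS works with smaller samples than Bagging. The theory there does not account for this. Its Block Null Space Property (BNSP), applied to a matrix with one nonzero column, says that each sample permits $\ell_1$ recovery by itself. Its restricted isometry condition is stronger still. We determine how far the sample size can be reduced, with matching upper and lower bounds (Table 1).

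| Method | Critical sample size $L$ |
|---|---|
| Bagging, or any guarantee based on BNSP | at least $m\log\frac1{1-\beta}$, which exceeds $2s\Lambda$ |
| JOBS, $K\ll\Lambda$ | $\frac mK\log\frac1{1-\beta}$ |
| JOBS, $K\asymp\Lambda$ | determined by (2) |
| JOBS, $K\gg\Lambda$ | $\frac{2-\beta}{1-\beta}\,s$ |
| Best joint-sparsity penalty, large $K$ and $m$ | $0.7716\ldots s$ |

Table 1: The first four rows take $m=2s\Lambda/\beta$ with $\beta<1$, under the assumptions of Theorem 1. The last row is Theorem 5.

The closest thresholds are those of Wang et al. (2013), who extend Obozinski et al. (2011) to $K$ independent Gaussian designs. For equal regression vectors, they show that support recovery takes on the order of $s\log(n-s)/K$ noisy measurements per design. Their converse assumes $L/s\to\infty$, and their designs share no rows. Lounici et al. (2009) and Heckel & Bölcskei (2012) give sufficient conditions that improve with $K$. Baron et al. (2009) recover generic jointly sparse signals from $s+1$ measurements at each of many independent sensors, using other decoders. Negahban & Wainwright (2009) find the $\ell_{1,\infty}$ threshold for two tasks and identify the role of that norm's corners, which we also exploit.

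Exact asymptotics for overlapping samples are known when the estimates are computed separately (LeJeune et al., 2020; Clarté et al., 2024; Koriyama et al., 2024). In JOBS, overlap and coupling act together, and the two papers on JOBS give no exact threshold. We obtain one by optimizing over all dual certificates and solving the resulting random matrix problem.

**NOTATIONS:** The matrix $A\in\mathbb R^{m\times n}$ has independent $\mathcal N(0,1)$ entries and columns $a_i$. The signal $x^\star$ is deterministic, with support $S$ of size $s$ and signs $\sigma\in\{\pm1\}^S$, and $y=Ax^\star$. Each sample $\mathcal I_j$ consists of $L$ uniform draws from $\{1,\dots,m\}$. All draws are independent of each other and of $A$. Repeated equations have no effect, so we treat $\mathcal I_j$ as a set.

Brackets select rows, and $A_S$ selects columns. We write $\|X\|_{1,q}=\sum_i\|X[i]\|_q$. Unmarked norms are Euclidean or operator norms. Throughout, $s\to\infty$ and $\Lambda=\log(n/s)\to\infty$. "W.h.p." means with probability tending to one, and $c,C$ are positive constants that may depend on fixed parameters.

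**The method:** Noiseless JOBS solves
$$\min_{X=(x_1,\dots,x_K)}\|X\|_{1,2}\quad\text{s.t.}\quad A[\mathcal I_j]x_j=y[\mathcal I_j]\ \text{ for all }j,\tag{1}$$
and returns the average of the columns. It *succeeds* if $X^\star=(x^\star,\dots,x^\star)$ is the unique minimizer. It *fails* if no minimizer has average $x^\star$.

## 2 THEORETICAL RESULTS

### 2.1 Phase Transition of JOBS

Let $h(v)=v-1-\log v$.

**Theorem 1 (JOBS: exact threshold)** *Suppose $2s\Lambda/m\to\beta\in(0,\infty)$ and $K\Lambda=s^{o(1)}$. In each regime below, JOBS succeeds w.h.p. if $\beta<\beta^\star$ and fails w.h.p. if $\beta>\beta^\star$.*

*(a) If $K/\Lambda\to0$ and $KL/m\to\mu\in(0,\infty)$, then $\beta^\star=1-e^{-\mu}$.*

*(b) If $Ks/m\to\rho\in(0,\infty)$ and $L/s\to\ell\in(2,\infty)$, let $\mu=\rho\ell$, let $N\sim\mathrm{Poisson}(\mu)$, and put*
$$\psi(\kappa)=\mathbb E\frac{\kappa N}{1+\kappa N},\qquad v(\kappa)=\frac{\psi(\kappa)}{\kappa}\Big(\frac1\rho-\frac1{\mu-\psi(\kappa)}\Big).$$
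*Then*
$$\beta^\star=\inf\big\{\psi(\kappa)+\rho\,h(v(\kappa)):\ \kappa>0,\ v(\kappa)\ge1\big\}.\tag{2}$$

*(c) If $K/\Lambda\to\infty$ and $L/s\to\ell\in(2,\infty)$, then $\beta^\star=1-\frac1{\ell-1}$.*

The growth condition holds, for example, when $s$ is a fixed power of $n$ and $K=n^{o(1)}$. The proof is in Appendices B–D. The lower bound in (c) needs no growth condition, and it also covers $\ell\le2$.

**Proposition 2 (JOBS: lower bound for every $K$)** *Suppose $2s\Lambda/m\to\beta\in[0,\infty)$ and $L/s\to\ell<\infty$. If $\ell\le1$, or if $\ell>1$ and $\beta+\frac1{\ell-1}>1$, then JOBS fails w.h.p. for every sequence $K$.*

An error bound such as Theorem 4 of (Anonymous) gives exact recovery when the noise is zero. No weakening of its hypotheses can therefore extend it past these thresholds.

**JOBS vs Bagging:** Each Bagging estimate has $\ell_1$ norm at most $\|x^\star\|_1$. Their average can equal $x^\star$ only if $x^\star$ is optimal for the first sample alone. Theorem 1(a) with $K=1$ then gives the first row of Table 1. For $K\ll\Lambda$, collaboration divides this requirement by exactly $K$.

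### 2.2 When Overlap Is Free

**Corollary 3 (Free overlap)** *In regime (b), $\beta^\star\le\rho\,h(\ell-1)$. Equality holds if and only if $\rho(\ell-1)(\ell-2)\le1$.*

Since $\beta/\rho=\lim 2\Lambda/K$, equality means that the threshold is $K\,h(L/s-1)=2\Lambda$, which does not involve $m$. The threshold thus stops improving at the finite pool size
$$m=K(L-s)(L-2s)/s,$$
and it is strictly worse below that size.

For example, take $L=3s$ and $m=2Ks$. About 48% of the draws repeat a row drawn earlier. The critical number of samples is nevertheless $K\approx6.52\,\Lambda$, and multiplying the pool size by any larger constant does not lower it. The proof is in Appendix D.

### 2.3 The Best Joint-Sparsity Penalty

By Proposition 2, JOBS needs $L\ge(2-o(1))s$. We next ask how much another penalty can gain.

**Definition 4 (Joint-sparsity penalty)** *A joint-sparsity penalty is a convex function $\Omega:\mathbb R^{n\times K}\to\mathbb R$, with $\Omega(X)>\Omega(0)$ for $X\ne0$, that is invariant under row permutations, column permutations and sign changes of individual entries.*

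This class contains every $\ell_{1,q}$ norm, including Bagging ($q=1$) and JOBS ($q=2$), as well as their sums and sorted versions. Sign invariance excludes penalties on the differences $x_j-x_k$, which can simply merge the samples.

For $\zeta\sim\mathcal N(0,1)$, define $t_\star=0.639\ldots$ and $\ell_\star=0.7716\ldots$ by
$$\mathbb E\max(\zeta,t_\star)=\sqrt{2/\pi},\qquad \ell_\star=\mathbb E\big[\max(\zeta,t_\star)^2\big].$$

**Theorem 5 (Optimal sample size over all penalties)** *Suppose $\log K=o(s)$, and replace the objective of (1) by $\Omega$.*

*(i) If $\limsup L/s<\ell_\star$, then for any $m$, w.h.p. the program fails for all joint-sparsity penalties simultaneously.*

*(ii) For every $\ell>\ell_\star$ there is a constant $C_\ell$ such that, if $L\ge\ell s$, $K\ge C_\ell\log n$ and $m\ge C_\ell s\log n$, the program with $\Omega=\|\cdot\|_{1,\infty}$ succeeds w.h.p.*

Since $\ell_\star<1$, recovery is possible even when no single sample could determine $x^\star$ with the support given. The proof is in Appendix E.

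### 2.4 Selection of the Key Parameters $(L,K)$

While $K\ll\Lambda$, only the product $KL$ matters. Once $K\gg\Lambda$, only $L$ matters, and the critical sampling ratio is
$$\frac Lm=\frac{\beta(2-\beta)}{2(1-\beta)\Lambda}.$$
This ratio tends to zero, whereas Bagging needs a constant ratio. Changing the penalty can reduce $L$ by a further constant factor, and no more.

## 3 CONCLUSION

For a fixed signal, noiseless Gaussian measurements and the growth conditions above, we have shown the following. (i) JOBS has an explicit phase transition in $(m,L,K)$. (ii) With many samples, it needs a factor of order $\log(n/s)$ fewer rows per sample than Bagging or BNSP. (iii) Overlap is free above an explicit pool size. (iv) The smallest sample size that a joint-sparsity penalty allows is $\ell_\star s$, and $\ell_{1,\infty}$ attains it. We do not treat noise or sparsity proportional to $n$.

## REFERENCES

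D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma, and B. Hassibi. A novel Gaussian min-max theorem and its applications. Preprint, 2024.

Anonymous. Sparse recovery via bootstrapping: collaborative or independent? Paper under double-blind review.

D. Baron, M. Duarte, M. Wakin, S. Sarvotham, and R. Baraniuk. Distributed compressive sensing. arXiv:0901.3403, 2009.

E. Candès and Y. Plan. A probabilistic and RIPless theory of compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

L. Clarté, A. Vandenbroucque, G. Dalle, B. Loureiro, F. Krzakala, and L. Zdeborová. Analysis of bootstrap and subsampling in high-dimensional regularized regression. arXiv:2402.13622, 2024.

D. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 2009.

S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

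Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.

D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

R. Heckel and H. Bölcskei. Joint sparsity with different measurement matrices. arXiv:1210.2272, 2012.

T. Koriyama, P. Patil, J.-H. Du, K. Tan, and P. Bellec. Precise asymptotics of bagging regularized M-estimators. arXiv:2409.15252, 2024.

D. LeJeune, H. Javadi, and R. Baraniuk. The implicit regularization of ordinary least squares ensembles. *AISTATS*, 2020.

L. Liu, S. Chin, and T. Tran. JOBS: Joint-sparse optimization from bootstrap samples. arXiv:1810.03743, 2018.

K. Lounici, M. Pontil, A. Tsybakov, and S. van de Geer. Taking advantage of sparsity in multi-task learning. arXiv:0903.1468, 2009.

S. Negahban and M. Wainwright. Simultaneous support recovery in high dimensions: benefits and perils of block $\ell_1/\ell_\infty$-regularization. arXiv:0905.0642, 2009.

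G. Obozinski, M. Wainwright, and M. Jordan. Support union recovery in high-dimensional multivariate regression. *Ann. Statist.*, 2011.

J. Silverstein and Z. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.*, 1995.

C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.

W. Wang, Y. Liang, and E. Xing. Sharp threshold for multivariate multi-response linear regression via block regularized Lasso. arXiv:1307.7993, 2013.

H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.

## A PRELIMINARY RESULTS

Besides standard concentration inequalities, we use four facts. "Gaussian" means having independent $\mathcal N(0,1)$ entries.

**(P1) Singular values** (Foucart & Rauhut, 2013, Ch. 9). A $k\times d$ Gaussian matrix with $k\ge d$ has least singular value at least $\sqrt k-\sqrt d-t$ with probability at least $1-e^{-t^2/2}$.

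**(P2) Kashin–Garnaev–Gluskin** (ibid., Chs. 9–10). For $n'\ge2s$, with probability at least $1-2e^{-cs}$, every $u$ in the kernel of an $s\times n'$ Gaussian matrix satisfies $\|u\|\le C\sqrt{\log(n'/s)/s}\,\|u\|_1$.

**(P3) Nets** (Haussler & Welzl, 1987). Consider a class of sets of VC dimension $d$. With probability at least $1-\delta$, an i.i.d. sample of size at least $Cp^{-1}(d\log(2/p)+\log(2/\delta))$ meets every set of the class with probability at least $p$.

We apply this to the sets $\{a:\|W^Ta\|^2>K\}$, $W\in\mathbb R^{m\times K}$. Their VC dimension is $O(mK)$, because $k\ge d$ quadratic polynomials in $d$ variables have at most $(Ck/d)^d$ sign patterns (Warren, 1968).

**(P4) Gaussian comparison** (Gordon, 1985). Let $B_j,\zeta_j,\zeta_j'$, $j\le k$, be independent Gaussian matrices and vectors. Let $u=(u_j)$ and $w=(w_j)$ range over compact sets, and let $\phi(u,w)$ be continuous. Then
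$$\mathbb P\Big\{\min_u\max_w\sum_jw_j^TB_ju_j+\phi<b\Big\}\le2^k\,\mathbb P\Big\{\min_u\max_w\sum_j\big(\|u_j\|\zeta_j^Tw_j+\|w_j\|\zeta_j'^Tu_j\big)+\phi\le b\Big\}.$$

The deduction from Gordon's inequality is the same as for $k=1$ (Thrampoulidis et al., 2015; see Akhtiamov et al., 2024, for several matrices). Add $\sum_j\omega_j\|u_j\|\|w_j\|$ to the left process, with independent standard normal $\omega_j$. Its covariance then exceeds that of the right process by
$$\sum_j(\|u_j\|\|u_j'\|-u_j^Tu_j')(\|w_j\|\|w_j'\|-w_j^Tw_j')\ge0,$$
which vanishes when $u=u'$. Apply Gordon's inequality and condition on all $\omega_j\le0$.

## B DUAL CERTIFICATES

Call $W=(w_1,\dots,w_K)\in\mathbb R^{m\times K}$ *admissible* if each $w_j$ is supported on $\mathcal I_j$ and $A_S^Tw_j=\sigma$. Write
$$Q=W^TW/K,\qquad \bar w=\tfrac1K\textstyle\sum_jw_j,\qquad Y_i=\|W^Ta_i\|^2/K.$$

Let $\xi=A_S\sigma/\sqrt s$. Let $G\in\mathbb R^{m\times(s-1)}$, with rows $g_r$, be $A_S$ times an orthonormal basis of $\sigma^\perp$. Then $\xi$, $G$ and $A_{S^c}$ are independent and Gaussian.

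Let $P_j$ be the orthogonal projection onto $E_j=\{w:\operatorname{supp}w\subseteq\mathcal I_j,\ G^Tw=0\}$. Admissibility means
$$w_j\in E_j,\qquad \xi^Tw_j=\sqrt s\qquad\text{for all }j.\tag{3}$$
Put $H=\sum_jP_j$, and let $N_r$ be the number of samples containing row $r$. Then $0\preceq H\preceq\operatorname{diag}(N_r)$, and the difference of the last two matrices has rank at most $Ks$.

**Lemma 6 (Failure)** *(i) If every admissible $W$ has $Y_i>1$ for some $i\notin S$, then JOBS fails.*

*(ii) Let $K=O(\Lambda)$ and $m=O(s\Lambda)$, and fix $\epsilon\in(0,1)$. Suppose that w.h.p. every admissible $W$ satisfies $\mathbb P_a\{\|W^Ta\|^2>K\}\ge e^{-(1-\epsilon)\Lambda}$, where $a$ is a fresh Gaussian vector. Then JOBS fails w.h.p.*

*Proof.* (i) A matrix with column average $x^\star$ has $\ell_{1,2}$ norm at least $\sqrt K\|x^\star\|_1=\|X^\star\|_{1,2}$. So JOBS fails exactly when $X^\star$ is not a minimizer.

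If $X^\star$ is a minimizer, some subgradient there has the form $A^TW/\sqrt K$, with $w_j$ supported on $\mathcal I_j$. Its rows equal $\sigma_i\mathbf 1^T/\sqrt K$ on $S$ and have norm at most one elsewhere. Thus $W$ is admissible and $Y_i\le1$ for all $i\notin S$.

(ii) Apply (P3) to the $n-s$ columns outside $S$, with $p=e^{-(1-\epsilon)\Lambda}$. This is possible because $(n-s)p\sim se^{\epsilon\Lambda}$, while $mK\log(2/p)=O(s\Lambda^3)$. Then use (i). ∎

For fixed $\gamma\ge0$, put $R=(I+\gamma H)^{-1}$ and
$$\tau_0=\mathbb E\operatorname{tr}HR,\qquad\tau_1=\mathbb E\operatorname{tr}HR^2,\qquad\tau_2=\mathbb E\operatorname{tr}H^2R^2,$$
$$\lambda_1=\frac{s\tau_2}{\tau_0^2}+s^{-1/4},\qquad\lambda_2=\frac{s(K\tau_1-\tau_2)}{(K-1)\tau_0^2}+s^{-1/4}.$$
Terms involving $\lambda_2$ are omitted when $K=1$.

**Lemma 7 (Success)** *Assume one of the regimes of Theorem 1, and suppose $\tau_0\ge cKs$. Then $\xi^THR\xi=(1+o(1))\tau_0$ w.h.p. Moreover, JOBS succeeds w.h.p. if some $\theta\asymp\Lambda$ satisfies $2\theta\max(\lambda_1,\lambda_2)<1$ and*
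$$\liminf\frac1\Lambda\Big(\theta+\tfrac12\log(1-2\theta\lambda_1)+\tfrac{K-1}2\log(1-2\theta\lambda_2)\Big)>1.\tag{4}$$

*Proof.* **The certificate.** Take
$$w_j=\sqrt s\,\frac{P_jR\xi}{\xi^TP_jR\xi}.$$
It satisfies (3) and is independent of $A_{S^c}$.

Change one row of $G$ or one draw. The old and new $E_j$ share a subspace of codimension at most one in each. So $P_j$ changes by rank at most 2, and $H$ and $R$ change by rank at most $2K$.

For $B=P_jR$ or $B=RP_jP_kR$, we have $\|B\|\le1$, so $\operatorname{tr}B$ changes by $O(K)$. The Efron–Stein inequality gives
$$\operatorname{Var}(\xi^TB\xi)\le2m+CK^2(m+KL)=s^{1+o(1)}.$$
Hence w.h.p. all these $O(K^2)$ quadratic forms are within $s^{2/3}$ of their means. By exchangeability of the samples, $\mathbb E\,\xi^TP_jR\xi=\tau_0/K\ge cs$. Summing over $j$ proves the first assertion.

The matrix with entries $\mathbb E\,\xi^TRP_jP_kR\xi$ is a linear combination of $I$ and $\mathbf 1\mathbf 1^T$. Its trace is $\tau_1$ and its entries sum to $\tau_2$. Its eigenvalues are therefore $\tau_2/K$, once, and $(\tau_1-\tau_2/K)/(K-1)$, repeated $K-1$ times. W.h.p., $Q$ equals $sK/\tau_0^2$ times this matrix, up to an error $s^{-1/3+o(1)}$ in operator norm.

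On this event, conditionally on $A_S$ and the samples, each $Y_i$ with $i\notin S$ is stochastically dominated by the independent sum $Y=\lambda_1\chi_1^2+\lambda_2\chi^2_{K-1}$. By (4) and $x_+\le e^{\theta x}/\theta$, some fixed $\epsilon>0$ satisfies $\mathbb E(Y-1+\epsilon)_+\le e^{-(1+\epsilon)\Lambda}$. Markov's inequality gives, w.h.p.,
$$\sum_{i\notin S}(Y_i-1+\epsilon)_+\le se^{-\epsilon\Lambda/2}.\tag{5}$$

**Absorbing the violations.** Some $Y_i$ may exceed one, so we use $W$ as an inexact certificate, in the spirit of Candès & Plan (2011). Let $X^\star+\Delta$ be feasible.

Since $\liminf L/s>2$ and $s/m\to0$, w.h.p. every $\mathcal I_j$ has at least $2s$ elements. Project the equation $A[\mathcal I_j]\Delta_j=0$ onto $s$ orthonormal directions orthogonal to the columns of $A_S[\mathcal I_j]$. This puts $\Delta_j[S^c]$ in the kernel of an $s\times(n-s)$ Gaussian matrix. By (P2), a union bound over $j$ and Minkowski's inequality, w.h.p. every such $\Delta$ satisfies
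$$\|\Delta[S^c]\|_F\le C\sqrt{\Lambda/s}\,\Big(\sum_j\|\Delta_j[S^c]\|_1^2\Big)^{1/2}\le C\sqrt{\Lambda/s}\,\|\Delta[S^c]\|_{1,2}.\tag{6}$$

Convexity on the rows in $S$, together with $w_j^TA\Delta_j=0$, gives
$$\|X^\star+\Delta\|_{1,2}-\|X^\star\|_{1,2}\ge\sum_{i\notin S}(1-\sqrt{Y_i})\|\Delta[i]\|.$$
Now $1-\sqrt{Y_i}\ge\epsilon/2-\sqrt{(Y_i-1+\epsilon)_+}$. By Cauchy–Schwarz, (5) and (6), the right side is at least
$$\big(\epsilon/2-C\sqrt\Lambda\,e^{-\epsilon\Lambda/4}\big)\|\Delta[S^c]\|_{1,2}.$$
A minimizer therefore has $\Delta[S^c]=0$. Each $A_S[\mathcal I_j]$ is almost surely injective, so $\Delta=0$. ∎

## C FEW SAMPLES AND MANY SAMPLES

### C.1 Proof of Theorem 1(a)

The union $\mathcal U$ of the samples has $(\beta^\star+o(1))m$ elements w.h.p., and $\mathbb P\{N_1>0\}\to\beta^\star$.

Let $\beta>\beta^\star$. By (3), every admissible $W$ has
$$\|\bar w\|^2\ge\frac{s}{\|\xi[\mathcal U]\|^2}=\frac{\beta/\beta^\star+o(1)}{2\Lambda}.$$
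Since $\|W^Ta\|^2/K\ge(a^T\bar w)^2$, the probability in Lemma 6(ii) is at least $e^{-(\beta^\star/\beta+o(1))\Lambda}$. So JOBS fails w.h.p.

Let $\beta<\beta^\star$, and fix $\gamma>0$ with $(1+1/\gamma)^2\beta<\beta^\star$. The functions of $H$ that define $\tau_0,\tau_1,\tau_2$ have bounded variation on $[0,\infty)$. As $Ks=o(m)$, interlacing lets us replace $H$ by $\operatorname{diag}(N_r)$ at a cost of $o(m)$. Since the $N_r$ are integers,
$$\tau_0\ge\frac{\beta^\star m}{1+\gamma}-o(m),\qquad\tau_2\le\frac{\beta^\star m}{\gamma^2}+o(m),\qquad\tau_1\le\tau_2+o(m).$$
Hence $\limsup2\Lambda\max(\lambda_1,\lambda_2)<1$. Take $\theta=\vartheta\Lambda$ with $\vartheta>1$ close to one. The logarithmic terms in (4) are $O(K)=o(\Lambda)$, so Lemma 7 applies. ∎

### C.2 Proof of Proposition 2

Adding draws shrinks the feasible set and keeps $X^\star$ feasible. So it suffices to treat $\ell>1$. Fix $\epsilon\in(0,1)$ with $(1-\epsilon)\beta+\frac1{\ell-1}>1+2\epsilon$. Put
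$$e=\xi/\|\xi\|,\qquad q=\sqrt{2(1-\epsilon)\Lambda},\qquad\mathcal T=\{i\notin S:e^Ta_i\ge q\}.$$
By the Gaussian tail estimate, $|\mathcal T|/s\to\infty$ in probability. Let $p=(e^Ta_i)_{i\in\mathcal T}$.

Fix $j$, and condition on $A_S$, the samples and all $e^Ta_i$. Write a vector supported on $\mathcal I_j$ as $w=\omega e+u$ with $u\perp e$. Then $u$ lies in a fixed subspace of dimension at most $L$, and $A_{\mathcal T}^Tw=\omega p+Zu$, where $Z$ is Gaussian on that subspace.

W.h.p., $\|Zu\|^2\ge(1-o(1))|\mathcal T|\|u\|^2$ for all such $u$ by (P1), and $\|Z^Tp\|\le2\sqrt L\|p\|$. Since $L=o(|\mathcal T|)$, the cross term is negligible. Uniformly in $w$,
$$\frac1{|\mathcal T|}\sum_{i\in\mathcal T}(a_i^Tw)^2\ge(1-o(1))\big(q^2\omega^2+\|u\|^2\big)=(1-o(1))\big((q^2-1)\omega^2+\|w\|^2\big).$$

If $w$ satisfies (3), then $\omega^2=s/\|\xi\|^2$ and $\|w\|^2\ge s/\|P_j\xi\|^2$. Given $P_j$, the variable $\|P_j\xi\|^2$ is chi-squared with at most $L-s+1$ degrees of freedom. So with probability $1-o(1)$, the displayed average exceeds $1+\epsilon$ for every such $w$.

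This probability is the same for each $j$. By Markov's inequality, w.h.p. the conclusion holds for all but $o(K)$ indices $j$. Averaging over $j$, every admissible $W$ has $Y_i>1$ for some $i\in\mathcal T$. Lemma 6(i) applies. ∎

### C.3 Proof of Theorem 1(c)

Failure is Proposition 2. For success, take $\gamma=0$. Then
$$\tau_0=\tau_1=(1+o(1))K(\ell-1)s\gg m,\qquad\tau_2=\tau_0+K(K-1)\,\mathbb E\operatorname{tr}P_1P_2.$$

Only entries indexed by $\mathcal I_1\cap\mathcal I_2$ contribute to $\operatorname{tr}P_1P_2$. By Cauchy–Schwarz, symmetry, and the independence of $\mathcal I_2$ from $P_1$,
$$\mathbb E\operatorname{tr}P_1P_2\le\mathbb E\sum_{r,r'\in\mathcal I_2}(P_1)_{rr'}^2\le\frac Lm\,\mathbb E\sum_r(P_1)_{rr}^2+\frac{L^3}{m^2}.$$

Given $\mathcal I_1$, of size $d$, the space $E_1$ is a uniformly random subspace of $\mathbb R^{\mathcal I_1}$ of dimension $k=(d-s+1)_+$. The diagonal entries of its projection are beta distributed, so the conditional mean of $\sum_r(P_1)_{rr}^2$ is $k(k+2)/(d+2)$. Here $d\le L$, and $d/s\to\ell$ in probability. Thus $\mathbb E\operatorname{tr}P_1P_2\le(1+o(1))(\ell-1)^2s^2/m$, and
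$$\lambda_1\le\frac{\beta+o(1)}{2\Lambda},\qquad\lambda_2\le\frac{1+o(1)}{K(\ell-1)}.$$

Take $\theta=\vartheta\Lambda$ with $1/\beta^\star<\vartheta<1/\beta$. Since $\theta\lambda_2\to0$, the left side of (4) is at least $\vartheta(1-\frac1{\ell-1})=\vartheta\beta^\star>1$. ∎

## D THE REGIME $K\asymp\Lambda$

Throughout this appendix we assume regime (b).

### D.1 The Spectrum of $H$

**Lemma 8 (Limiting spectrum)** *The expected spectral distribution of $H$ converges, with its first two moments, to a law $\nu$. For $\gamma>0$,*
$$f(\gamma):=\int\frac{x\,d\nu(x)}{1+\gamma x}=\frac{\psi(\kappa)}\gamma,\qquad\text{where}\qquad\Big(1-\frac\kappa\gamma\Big)\big(\mu-\psi(\kappa)\big)=\rho,\quad0<\kappa<\gamma.\tag{7}$$

*Proof.* As $\kappa$ runs over $[0,\gamma]$, the product in (7) decreases strictly from $\mu$ to $0$. So $\kappa$ is unique. The bound $H\preceq\operatorname{diag}(N_r)$ gives $\mathbb E\operatorname{tr}H^3=O(m)$. By the continuity theorem for Stieltjes transforms, it now suffices to prove $\tau_0/m\to\psi(\kappa)/\gamma$. We use a block version of the leave-one-out method (Silverstein & Bai, 1995).

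**Step 1: independent rows.** Replace the samples by sets that contain each row independently with probability $L/m\to0$. In both models, each set is uniform given its size, and its size differs from $L$ by $o(L)$ in mean. Couple the two versions of each set so that one contains the other. Then $H$ changes by expected rank $o(KL)=o(m)$, which does not affect the limit.

Now the sets $J_r=\{j:r\in\mathcal I_j\}$ are independent. The size $N_r=|J_r|$ converges in law to $N$ and has bounded moments.

**Step 2: two trace identities.** On $\mathcal E=\bigoplus_r\mathbb R^{J_r}$, let $\Sigma:\mathcal E\to\mathbb R^m$ sum each block. Put $D=I+\gamma\Sigma^T\Sigma$, which is block diagonal with blocks $D_r=I+\gamma\mathbf 1\mathbf 1^T$.

Define $\mathcal G:(\mathbb R^{s-1})^K\to\mathcal E$ by $(\mathcal Gu)_{r,j}=g_r^Tu_j$, and let $\mathcal G_r$ be its block rows. Then $\ker\mathcal G^T$ is a copy of $\bigoplus_jE_j$. If $U$ is an orthonormal basis of this kernel, then $H=\Sigma UU^T\Sigma^T$.

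Let $T=U(U^TDU)^{-1}U^T$, with diagonal blocks $T_r$. Then $\Sigma T\Sigma^T=HR$ and $\operatorname{tr}TD=\dim\ker\mathcal G^T$. By symmetry of the rows,
$$\tau_0/m=\mathbb E\,\mathbf 1^TT_1\mathbf 1,\qquad\mathbb E\operatorname{tr}T_1D_1=\frac1m\sum_j\mathbb E\dim E_j\to\mu-\rho.\tag{8}$$
Since $0\preceq T\preceq D^{-1}$, both $\mathbf 1^TT_1\mathbf 1$ and $\operatorname{tr}T_1D_1$ lie in $[0,N_1]$.

**Step 3: removing a row.** Let $M=\sum_{r\ne1}\mathcal G_r^TD_r^{-1}\mathcal G_r$. Choose a constant $n_0$ with $\ell\,\mathbb P\{N<n_0\}>2$. By binomial concentration, w.h.p. each sample contains at least $2s$ rows $r\ne1$ with $N_r\le n_0$. For these rows, $D_r^{-1}\succeq I/(1+\gamma n_0)$. So (P1) and a union bound over $j$ give $M\succeq csI$ w.h.p.

On that event, $D^{1/2}TD^{1/2}$ is the projection onto the orthogonal complement of the range of $D^{-1/2}\mathcal G$. Hence
$$T=D^{-1}-D^{-1}\mathcal G(\mathcal G^TD^{-1}\mathcal G)^{-1}\mathcal G^TD^{-1},$$
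and the Woodbury identity gives
$$T_1=(D_1+\mathcal G_1M^{-1}\mathcal G_1^T)^{-1}.\tag{9}$$

**Step 4: the correction is scalar.** Put $\widetilde M=(M+s^{7/8}I)^{-1}$. W.h.p., $\|M^{-1}-\widetilde M\|=O(s^{-9/8})$ and $\|\mathcal G_1\|^2=O(s)$. So replacing $M^{-1}$ by $\widetilde M$ in (9) costs $o(1)$.

The entries of $\mathcal G_1\widetilde M\mathcal G_1^T$ are $g_1^T\widetilde M_{jk}g_1$ for $j,k\in J_1$. Given $M$ and $J_1$, each has mean $\Gamma_{jk}=\operatorname{tr}\widetilde M_{jk}$ and variance at most $2s^{-3/4}$.

When $M\succeq csI$, we have $0\preceq\Gamma\preceq I/c$, so $\|\Gamma\|_F^2\le K/c^2$. Since $J_1$ is independent of $M$, on this event
$$\mathbb E\Big[\sum_{j\ne k\in J_1}\Gamma_{jk}^2\ \Big|\ M\Big]\le\frac{L^2K}{m^2c^2}\to0.$$

Changing one pair $(g_r,J_r)$ changes $\widetilde M$ by rank at most $2K$. It therefore changes $\Gamma_{jj}$ by at most $2Ks^{-7/8}$. By Efron–Stein, $\operatorname{Var}\Gamma_{jj}=O(mK^2s^{-7/4})\to0$. The mean $\eta_n=\mathbb E\Gamma_{jj}$ does not depend on $j$. It is bounded, because $\Gamma_{jj}$ concentrates and is at most $1/c$ w.h.p. Since $N_1$ is tight, we conclude that
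$$\|\mathcal G_1M^{-1}\mathcal G_1^T-\eta_nI\|\to0\quad\text{in probability}.$$

**Step 5: the limit.** Pass to a subsequence with $\eta_n\to\eta$, and set $\kappa=\gamma/(1+\eta)$. By (9), $T_1-\frac\kappa\gamma(I+\kappa\mathbf 1\mathbf 1^T)^{-1}\to0$ in probability. Uniform integrability gives
$$\mathbb E\,\mathbf 1^TT_1\mathbf 1\to\psi(\kappa)/\gamma,\qquad\mathbb E\operatorname{tr}T_1D_1\to\mu-(1-\kappa/\gamma)(\mu-\psi(\kappa)).$$
By (8), $\kappa$ solves (7). It is therefore the same for every subsequence. ∎

Insert $\psi(\kappa)=\mu\kappa-\mu(1+\mu)\kappa^2+O(\kappa^3)$ into (7) and expand $f$ at zero. This gives
$$\int x\,d\nu=\mu-\rho,\qquad\int x^2\,d\nu=(\mu-\rho)(1+\mu-\rho).\tag{10}$$

### D.2 A Convex Program for $\beta^\star$

For $t\ge0$ and $v>0$, put $\gamma=t/(\rho v)$ and
$$F(t,v)=\Big(\int\frac{x\,d\nu}{\rho v+tx}\Big)^{-1}=\frac{\rho v}{f(\gamma)}.$$
By Cauchy–Schwarz, $F$ is the minimum of $\int x(\rho v+tx)\phi^2\,d\nu$ over functions $\phi$ with $\int x\phi\,d\nu=1$. So $F$ is concave and homogeneous of degree one. Its partial derivatives are $\partial_tF=b_1$ and $\partial_vF=\rho b_2$, where
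$$b_1=\frac1{f(\gamma)^2}\int\frac{x^2\,d\nu}{(1+\gamma x)^2}>0,\qquad b_2=\frac1{f(\gamma)^2}\int\frac{x\,d\nu}{(1+\gamma x)^2}>0.$$

We claim that
$$\beta^\star=\min\{t+\rho h(v):\ t\ge0,\ v\ge1,\ F(t,v)\ge1\}.\tag{11}$$
By (10), $F(0,v)=v/(\ell-1)$. So $(0,\ell-1)$ is feasible and $(0,1)$ is not. The objective is coercive and decreases strictly along segments toward $(0,1)$. Hence the minimum is attained, at a point with $F=1$.

The ray with parameter $\gamma>0$ meets $\{F=1\}$ at $(\gamma f(\gamma),f(\gamma)/\rho)$. By (7), this point is $(\psi(\kappa),v(\kappa))$. Every $\kappa>0$ with $v(\kappa)>0$ arises in this way. The remaining point $(0,\ell-1)$ is the limit as $\kappa\to0$. This proves (11).

Program (11) is convex and strictly feasible. A point with $F=1$ and $v\ge1$ is therefore optimal if and only if some $\vartheta\ge0$ satisfies
$$\vartheta b_1\le1\ \ (\text{equality if }t>0),\qquad\vartheta b_2\le1-1/v\ \ (\text{equality if }v>1).\tag{12}$$

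### D.3 Proof of Theorem 1(b)

**Success.** Let $\beta<\beta^\star$. Take a minimizer $(t,v)$ of (11), with its $\gamma$ and $\vartheta$. If $v=1$, then (12) forces $\vartheta=0$ and then $t=0$, which is infeasible. So $v>1$ and $1-\vartheta b_2=1/v$. Euler's identity $tb_1+\rho vb_2=F=1$ now gives
$$\vartheta+\rho\log(1-\vartheta b_2)=t+\rho(v-1)-\rho\log v=\beta^\star.$$

By Lemma 8, $\tau_0\asymp Ks$ and $\lambda_k=(b_k+o(1))s/m$ for $k=1,2$. Take $\theta=\vartheta'm/(2s)$ with $\vartheta'$ slightly below $\vartheta$. Then $\vartheta'b_1<1$, and the left side of (4) equals
$$\frac{\vartheta'+\rho\log(1-\vartheta'b_2)}{\beta}>1.$$
Lemma 7 applies.

**Failure.** Let $\beta>\beta^\star$. Perturb a minimizer of (11) to get $t>0$, $v>1$ and $\delta>0$ with
$$F(t,v)>1+\delta,\qquad t+\rho h(v)<\beta.$$
Put $\gamma=t/(\rho v)$ and $z=R\xi$, so that $\xi=z+\gamma Hz$. For every admissible $W$, (3) and Cauchy–Schwarz give
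$$K\sqrt s=\sum_j(P_jz)^Tw_j+\gamma(Hz)^T\sum_jw_j\le(\xi^THR\xi)^{1/2}\big(K\operatorname{tr}Q+\gamma K^2\|\bar w\|^2\big)^{1/2}.$$
Here we used $z^THz+\gamma z^TH^2z=\xi^THR\xi$. By Lemmas 7 and 8, this quantity is $(f(\gamma)+o(1))m$ w.h.p. Also $\|\bar w\|^2\le\|Q\|$. So w.h.p. all admissible $W$ satisfy
$$v\operatorname{tr}Q+\frac{tK}\rho\|Q\|\ge1+\delta.\tag{13}$$

Fix such a $W$, and let $q_1\ge\dots\ge q_K$ be the eigenvalues of $Q$. For a fresh Gaussian $a$, the variable $\|W^Ta\|^2/K$ has the law of $Y=\sum_kq_k\zeta_k^2$ with $\zeta$ Gaussian.

Let $\mathbb P'$ give $\zeta$ the law $\mathcal N(\sqrt{tK/\rho}\,e_1,\,vI_K)$. By (13), $\mathbb E'Y\ge1+\delta$. Every normal variable satisfies $\mathbb E\zeta^4\le3(\mathbb E\zeta^2)^2$, so $\mathbb E'Y^2\le3(\mathbb E'Y)^2$. The Paley–Zygmund inequality gives
$$\mathbb P'\{Y>1\}\ge\frac{\delta^2}{3(1+\delta)^2}.$$

Under $\mathbb P'$, the variable $\log(d\mathbb P'/d\mathbb P)$ has mean $\frac K{2\rho}(t+\rho h(v))$ and variance $O(K)$. By Chebyshev's inequality, uniformly in $W$,
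$$\mathbb P\{Y>1\}\ge\exp\Big(-\frac K{2\rho}\big(t+\rho h(v)\big)-o(K)\Big).$$
Since $K/(2\rho)\sim\Lambda/\beta$ and $t+\rho h(v)<\beta$, Lemma 6(ii) applies. ∎

### D.4 Proof of Corollary 3

The point $(0,\ell-1)$ has $F=1$ and objective $\rho h(\ell-1)$. At this point, (10) gives $b_2=1/(\rho(\ell-1))$ and $b_1=1+b_2$. The second condition in (12) forces $\vartheta=\rho(\ell-2)$. The first then reads
$$\rho(\ell-2)+\frac{\ell-2}{\ell-1}\le1,$$
which is equivalent to $\rho(\ell-1)(\ell-2)\le1$. ∎

## E PROOF OF THEOREM 5

By changing the signs of columns of $A$, we may assume $\sigma=\mathbf 1$. Vector inequalities are entrywise.

### E.1 Lower Bound

Fix $\ell<\ell_\star$ with $L\le\ell s$ eventually. Suppose that, for some penalty $\Omega$, a minimizer has average $x^\star$. Averaging that minimizer over column permutations gives $X^\star$ and does not increase $\Omega$. So $X^\star$ is a minimizer.

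There is then a subgradient $Z=A^TW$ of $\Omega$ at $X^\star$, with $w_j$ supported on $\mathcal I_j$. Since $\Omega(0)<\Omega(X^\star)$, we have $W\ne0$.

Whenever $\Omega(X')=\Omega(X^\star)$, we have $\langle Z,X'-X^\star\rangle\le0$. Flipping one entry of $X^\star$ gives $Z_{ij}\ge0$ for $i\in S$. Moving row $i\in S$ to position $i'\notin S$, with the signs of $Z[i']$, gives $\|Z[i']\|_1\le\sum_jZ_{ij}$. Averaging over $i$ and $i'$, we obtain
$$A_S^Tw_j\ge0\ \text{ for all }j,\qquad\sum_j\frac{\|A_{S^c}^Tw_j\|_1}{n-s}\le\sum_j\frac{\mathbf 1^TA_S^Tw_j}s.\tag{14}$$

Put $\epsilon=(\ell_\star-\sqrt{\ell\ell_\star})/(3t_\star)>0$. We show that for each $j$, with probability $1-e^{-cs}$, all unit vectors $w$ supported on $\mathcal I_j$ satisfy
$$\frac{\|A_{S^c}^Tw\|_1}{n-s}\ge\sqrt{2/\pi}-\epsilon,\qquad\qquad A_S^Tw\ge0\ \Longrightarrow\ \frac{\mathbf 1^TA_S^Tw}s\le\sqrt{2/\pi}-2\epsilon.\tag{15}$$
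After a union bound over $j$, this contradicts (14), on an event that does not depend on $\Omega$.

For the first statement, apply (P4) to $\min_w\max_{\|u\|_\infty\le1}u^TA_{S^c}^Tw$. The comparison value is at least $\|\zeta\|_1-\sqrt{n-s}\,\|\zeta'\|$. Here $\zeta\in\mathbb R^{n-s}$, and $\zeta'$ has dimension at most $L=o(n)$. Concentration of these two norms proves the statement.

For the second, let $\mathcal V=\{u\in\mathbb R^s:u\ge t_\star\mathbf 1,\ \|u\|^2\le s\}$. If $A_S^Tw\ge0$, then
$$-t_\star\mathbf 1^TA_S^Tw\ge\max_{u\in\mathcal V}u^T(-A_S^T)w.$$
Apply (P4) to the minimum of the right side over all unit $w$ supported on $\mathcal I_j$. In the comparison problem, choose $u_i=\max(\zeta_i,t_\star)$. This lies in $\mathcal V$ with probability $1-e^{-cs}$, since $\ell_\star<1$. The comparison value is then at least $\zeta^Tu-\|u\|\|\zeta'\|$.

The identity $u_i(u_i-\zeta_i)=t_\star(u_i-\zeta_i)$ gives $\mathbb E\,\zeta_iu_i=\ell_\star-t_\star\sqrt{2/\pi}$. So with probability $1-e^{-cs}$, the comparison value exceeds
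$$s\big(\ell_\star-t_\star\sqrt{2/\pi}-\sqrt{\ell\ell_\star}-t_\star\epsilon\big)=-st_\star\big(\sqrt{2/\pi}-2\epsilon\big).$$
This proves (15). ∎

### E.2 Upper Bound

**Step 1: a certificate for a small group.** Fix $\ell'\in(\ell_\star,\ell)$ and put $L'=\lceil\ell's\rceil$. Since $(\zeta+t)_+-\zeta=\max(-\zeta,t)$,
$$\mathbb E(\zeta+t_\star)_+=\sqrt{2/\pi},\qquad\mathbb E\big((\zeta+t_\star)_+-\zeta\big)^2=\ell_\star.$$
Take $t$ slightly above $t_\star$, and clip $(\zeta+t)_+$ to $[\eta,1/\eta]$ for a small $\eta>0$. This gives a function $\varphi$ with
$$\alpha:=1/\mathbb E\varphi(\zeta)<\sqrt{\pi/2},\qquad\mathbb E(\varphi(\zeta)-\zeta)^2<\ell'.$$

For Gaussian vectors $\zeta_1,\dots,\zeta_k\in\mathbb R^s$, define entrywise
$$u_j=\frac{\varphi(\zeta_j)}{\frac1k\sum_{j'}\varphi(\zeta_{j'})}.$$
By the law of large numbers and bounded convergence, there is $k_0\ge2$ such that $\mathbb E\|u_j/\alpha-\zeta_j\|^2<\ell's$ for all $k\ge k_0$. The tuple $(u_j)$ always lies in the compact convex set
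$$\mathcal C=\Big\{(u_j):\ u_j\ge\eta^2\mathbf 1,\ \ \tfrac1k\textstyle\sum_ju_j=\mathbf 1\Big\}.$$

Let $k_0\le k<2k_0$, and let $B_1,\dots,B_k$ be independent $s\times L'$ Gaussian matrices. We claim that with probability $1-e^{-cs}$ there are vectors $w_j$ with $\|w_j\|\le\alpha$ and $(B_jw_j)_j\in\mathcal C$. By the separation theorem, it suffices that
$$\min_{\sum_j\|p_j\|^2=1}\Big(\max_{\|w_j\|\le\alpha}\sum_jp_j^TB_jw_j-\min_{u\in\mathcal C}\sum_jp_j^Tu_j\Big)\ge0.$$

Apply (P4), naming the comparison vectors $\zeta_j\in\mathbb R^s$ and $\zeta_j'\in\mathbb R^{L'}$. Choose $w_j=\alpha\zeta_j'/\|\zeta_j'\|$ and the $u_j$ above. The comparison objective is at least
$$\sum_j\|p_j\|\big(\alpha\|\zeta_j'\|-\|\alpha\zeta_j-u_j\|\big).$$
Each bracket is positive with probability $1-e^{-cs}$, because both vectors have i.i.d. sub-Gaussian coordinates. This proves the claim.

**Step 2: limiting the overlap.** Split the $K$ samples into consecutive groups with sizes in $[k_0,2k_0)$. Choose $\delta>0$ with $(1-2\delta)\ell>\ell'$, and put $d=\lceil2KL'/(\delta m)\rceil$.

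Reveal the draws in order. Reject a draw if its row has already been accepted in the current group, or has been accepted $d$ times in total. Stop reading a sample once $L'$ of its draws have been accepted.

At any time, at most $2k_0L'+KL'/d\le\delta m$ rows cause rejection. By Azuma's inequality and a union bound, w.h.p. every sample yields $L'$ accepted rows. The accepted sets are disjoint within each group, and each row belongs to at most $d$ of them.

Apply Step 1 to the accepted rows of each group, and take a union bound over the groups. W.h.p. we obtain a matrix $W$, depending only on $A_S$ and the samples, with
$$\operatorname{supp}w_j\subseteq\mathcal I_j,\qquad\|w_j\|\le\alpha,\qquad A_S^Tw_j>0,\qquad A_S^T\bar w=\mathbf 1,\qquad\|W\|^2\le\alpha^2d.$$
The last bound follows from Cauchy–Schwarz on each accepted set.

**Step 3: optimality.** For Gaussian $a$, the function $\|W^Ta\|_1/K$ has mean at most $\alpha\sqrt{2/\pi}<1$. Its squared Lipschitz constant is at most
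$$\frac{\alpha^2d}K\le\alpha^2\Big(\frac1K+\frac{2L'}{\delta m}\Big)\le\frac{C}{C_\ell\log n}.$$
For large $C_\ell$, Gaussian concentration and a union bound give $\|W^Ta_i\|_1<K$ for all $i\notin S$ w.h.p.

Put $Z=A^TW/K$. Its rows in $S$ are strictly positive and sum to one. Its other rows have $\ell_1$ norm below one. Every feasible $X$ therefore satisfies
$$\|X\|_{1,\infty}\ge\langle Z,X\rangle=\langle Z,X^\star\rangle=\|X^\star\|_{1,\infty}.$$
Equality forces $X[S^c]=0$ and forces every row in $S$ to be constant. The common column then satisfies the equations of all the samples. These include at least $k_0L'\ge s$ distinct Gaussian rows, so almost surely the common column is $x^\star$. ∎
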